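\documentclass[11pt,english]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Ea}{E_{\mathbf{a}}}

\begin{document}

\title{Bayesian information fusion under convex costs\\
and a short proof of its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Thakur's theorem that the posterior
mean is an optimal fusion rule under even convex costs, provided that
the prior is sub-Gaussian and the posterior characteristic function
has symmetric zeros. We replace Hadamard factorization by one application
of the maximum modulus principle, and the calculus of variations by
the midpoint inequality for convex functions. The original smoothness
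and growth conditions on the cost are not needed. Zeros are counted
with multiplicity, as they are in the original proof, and we show by
an example that the theorem is false if multiplicities are ignored.
\end{abstract}
Keywords: sensor data fusion, Bayes optimal decisions, convex costs,
characteristic functions, maximum modulus principle\\

AMS subject classification: 62C10, 60E10, 30D20

\section{Introduction\label{SecIntro}}

A sensor network reports several noisy measurements of a hidden quantity,
and a \textit{fusion rule} turns them into a single decision. When
errors are charged a quadratic cost, the best rule is the posterior
mean. Other costs generally lead to other rules \cite{DR63}, so it
is useful to know when one rule serves a whole family of costs. Symmetry
of the posterior distribution is the classical sufficient condition
for even convex costs, an observation associated with Sherman \cite{Sh58,VT68}
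(see also \cite{Ru78}). The main optimality result of Thakur
\cite[Theorem 4]{Th14} starts from a hypothesis that looks much weaker:
the prior is sub-Gaussian, and the complex zeros of the posterior
characteristic function are symmetric about the origin.\\

The proof in \cite{Th14} expands the cost in a Taylor series and uses
Fourier transforms of generalized functions to rewrite the Euler-Lagrange
equation. It then shows by Hadamard factorization that every term
vanishes, and appeals to the calculus of variations to see that the
stationary point is a minimum. The central difficulty is to pass from
the symmetry of the zeros to the symmetry of the function. The same
step arises, for characteristic functions with only real zeros, in
the work of C. M. Newman \cite{Ne75}, Havrilla, Nayar and Tkocz
\cite[Lemma 6]{HNT21}, and Bobkov, Chistyakov and G\"otze
\cite[Section 4]{BCG23}, all of whom rely on product representations.
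The usual proof of Hadamard's theorem in turn requires a count of the
zeros by Jensen's formula, convergence and lower bounds for canonical
products, and an estimate of Taylor coefficients from a real part
\cite[Chapter 5]{SS03}.\\

The goal of this paper is to prove Thakur's theorem without any of
these tools. We write down an entire function whose modulus on a circle
lies between those of the centered moment generating function and its
reflection. Unless the two coincide, its value at the center is too
large for the maximum modulus principle. The posterior is therefore
symmetric, and the classical convexity argument finishes the proof.
The results are stated in Section \ref{SecMain} and proved in Appendix
A. Section \ref{SecExamples} contains two examples, the second of
which shows why zeros have to be counted with multiplicity.

\section{Mathematical framework and main result\label{SecMain}}

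We keep the notation of \cite{Th14}. An object $H$ takes values in
an \textbf{object space} $I\subset\mathbb{R}$, and the sensor outputs
$\mathbf{A}=\{A_{m}\}_{1\leq m\leq M}$ form a random vector in a
\textbf{feature space} $\mathbf{J}$. The \textbf{decision space} $K$
is an interval, bounded or not, that contains $I$. A fusion rule
produces a decision $C\in K$ from $\mathbf{A}$, either deterministically
or with the help of independent randomness. Its Bayes risk under the
cost $W$ is $E(W(C-H))$.\\

We write $\Ea$ for expectation under the posterior distribution of
$H$ given $\mathbf{A}=\mathbf{a}$, and ``almost every $\mathbf{a}$''
refers to the distribution of $\mathbf{A}$. The rule of interest is
the posterior mean
\begin{equation}
f(\mathbf{a})=\Ea(H),\label{FusionRule}
\end{equation}
which takes values in $K$ because $K$ is an interval. In \cite{Th14},
the sensors are conditionally independent given $H$ and have positive,
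bounded, continuous densities $\mathbf{d}_{A_{m}|H}$. The following
theorem holds without these assumptions.

\begin{thm}
\label{ThmMain}Suppose that $E(e^{rH^{2}})<\infty$ for some $r>0$,
and that for almost every $\mathbf{a}$, the functions $\Ea(e^{-2\pi izH})$
and $\Ea(e^{2\pi izH})$ have the same zeros $z\in\mathbb{C}$, counted
with multiplicity. Then for almost every $\mathbf{a}$, the posterior
distribution is symmetric about $f(\mathbf{a})$. Moreover, the rule
(\ref{FusionRule}) is Bayes optimal for every even convex cost
$W:\mathbb{R}\to[0,\infty)$; that is, every fusion rule $C$ satisfies
\[
E(W(f(\mathbf{A})-H))\leq E(W(C-H)).
\]
\end{thm}

This contains Theorem 4 of \cite{Th14}, where the competing rules are
deterministic and $W$ is also required to be entire and to grow like
$|x|^{p}$ for some $p\geq1$. The statement there does not mention
multiplicities, but its proof uses them in pairing the factors of the
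Hadamard product. Proposition \ref{ThmCounter} below shows that the
statement is false without them. The complex analysis behind Theorem
\ref{ThmMain} is contained in the next result.

\begin{prop}
\label{ThmEven}Let $L$ be an entire function with $L(0)=1$, $L'(0)=0$
and $\log\max_{|z|=R}|L(z)|=o(R^{3})$ as $R\to\infty$. If $L(z)$
and $L(-z)$ have the same zeros, counted with multiplicity, then $L$
is even.
\end{prop}

For functions of order at most $2$, this is the fact that \cite{Th14}
extracts from Hadamard's theorem, and our contribution is its direct
proof. We use only the maximum modulus principle and the existence
of a logarithm for a zero-free entire function. The proof introduces
a weight that has a pole at the origin and a convenient form on a circle.
Weights of this general kind are familiar from Carleman's formula and
from D. J. Newman's proof of the prime number theorem \cite{Ne80};
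here the weight is placed in an exponent.\\

The symmetry in Theorem \ref{ThmMain} also accounts for the asymptotic
result \cite[Theorem 5]{Th14}, which was originally derived from the
optimality theorem by a Stone-Weierstrass argument.

\begin{cor}
\label{CorAsymptotic}Let $E(H^{2})<\infty$, and let $A_{1},A_{2},\ldots$
be real-valued and conditionally independent given $H$, with positive
densities $\mathbf{d}_{A_{m}|H}$, $E(A_{m}|H)=H$ and $\mathrm{var}(A_{m}|H)\leq V$
for a constant $V$. Then $C_{M}=E(H|A_{1},\ldots,A_{M})$ satisfies
$E((C_{M}-H)^{2})\leq V/M$. If $I$ is also compact and the hypotheses
of Theorem \ref{ThmMain} hold for every $M$, then there is a constant
$h_{0}$ such that $C_{M}=H=h_{0}$ almost surely for every $M$.
\end{cor}

The convergence of the decisions for each individual object, asserted
in \cite{Th14} for compact $I$ and a prior that is positive on $I$,
thus holds for a degenerate reason: its hypotheses force $I$ to be
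a single point.

\section{Example fusion scenarios\label{SecExamples}}

We first recall the Gaussian scenario of \cite[Proposition 6]{Th14}.
Let $I=K=\mathbb{R}$, let $H$ be standard Gaussian, and given $H$,
let the $A_{m}$ be independent Gaussians with mean $uH$ and variance
$v>0$. The posterior is Gaussian with mean
\[
f(\mathbf{A})=\frac{u}{Mu^{2}+v}\sum_{m=1}^{M}A_{m},
\]
and its characteristic function has no zeros. Theorem \ref{ThmMain}
recovers the optimality of this rule for all even convex costs. These
include $W(x)=|x|$ and $W(x)=\cosh x$, which respectively fail the
smoothness and growth conditions of \cite{Th14}.\\

The next scenario has one sensor and four possible objects. Its zeros
form a symmetric set, but each double zero is reflected onto a simple
one.

\begin{prop}
\label{ThmCounter}Let $I=\{0,1,2,3\}$, $K=[0,3]$ and $J=[\frac{1}{4},\frac{1}{3}]$.
Let $A$ be uniform on $J$, and given $A=a$, let $H$ be the sum of
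three independent Bernoulli variables with success probabilities $a$,
$a$ and $1-a$. Then $\mathbf{d}_{A|H}$ is positive, bounded and
continuous, and for every $a\in J$, the functions $E(e^{-2\pi izH}|A=a)$
and $E(e^{2\pi izH}|A=a)$ vanish at the same points. However, the
rule (\ref{FusionRule}) is not optimal for $W(x)=x^{4}$, even among
deterministic rules.
\end{prop}

The prior here is bounded, hence sub-Gaussian, and the cost meets all
the conditions of \cite{Th14}. Only the equality of multiplicities
fails.

\section{Conclusion\label{SecConclusion}}

We have derived the optimality of the posterior mean under a symmetric
zeros condition from the maximum modulus principle and convexity, without
counting the zeros or forming a product over them. The argument also
allows heavier tails. If $E(e^{r|H|^{q}})<\infty$ for some $r>0$
and $q>\frac{3}{2}$, then Young's inequality replaces the bound $O(R^{2})$
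in the proof of Theorem \ref{ThmMain} by $O(R^{q/(q-1)})$. This is
still $o(R^{3})$, so the conclusion is unchanged.

\section*{Appendix A: Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Since $E(e^{rH^{2}})<\infty$, we have $\Ea(e^{rH^{2}})<\infty$ for
almost every $\mathbf{a}$. Fix such an $\mathbf{a}$ at which the
condition on the zeros holds, and set
\[
X=H-f(\mathbf{a}),\qquad L(z)=\Ea(e^{zX})=e^{-zf(\mathbf{a})}\Ea(e^{zH}).
\]
The bound $|e^{zH}|\leq e^{rH^{2}}e^{|z|^{2}/(4r)}$ shows that $L$
is entire and that $\log\max_{|z|=R}|L(z)|=O(R^{2})$. We have $L(0)=1$
and $L'(0)=\Ea(X)=0$. The factor $e^{-zf(\mathbf{a})}$ never vanishes,
so by hypothesis $L(z)$ and $L(-z)$ have the same zeros with the
same multiplicities. By Proposition \ref{ThmEven}, proved below, $L$
is even. On the imaginary axis, this says that $X$ and $-X$ have
the same characteristic function, and hence the same posterior distribution.\\

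Now let $c\in K$ and $b=c-f(\mathbf{a})$. Since $W$ is even and $X$
is symmetric, $\Ea(W(c-H))=\Ea(W(X-b))=\Ea(W(X+b))$. Convexity gives
\[
\Ea(W(c-H))=\Ea\left(\frac{W(X-b)+W(X+b)}{2}\right)\geq\Ea(W(X))=\Ea(W(f(\mathbf{a})-H)).
\]
The decision $C$ of any fusion rule is conditionally independent of
$H$ given $\mathbf{A}$. Integrating this inequality between nonnegative
quantities over the distribution of $(\mathbf{A},C)$ therefore proves
the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ThmEven}]
The quotient $L(-z)/L(z)$ extends to a zero-free entire function.
It equals $1+O(z^{3})$ near the origin, because $L(0)=1$, $L'(0)=0$
and the quadratic terms of $L(-z)$ and $L(z)$ agree. Hence
\[
L(-z)=L(z)e^{g(z)}
\]
for an entire function $g$ with $g(z)=O(z^{3})$ near the origin.
Suppose that $g\not\equiv0$, and let $\gamma z^{n}$ be its first
nonzero Taylor term, so that $n\geq3$. Given $R>0$, choose $w$ with
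$|w|=R$ and $\gamma w^{n}=|\gamma|R^{n}$, and define
\[
t(z)=\frac{1}{2}+\frac{1}{4}\left(\frac{z^{n}}{w^{n}}+\frac{w^{n}}{z^{n}}\right),\qquad F(z)=L(z)e^{t(z)g(z)}.
\]
The zero of $g$ at the origin cancels the pole of $t$, so $F$ is
entire and $F(0)=e^{|\gamma|R^{n}/4}$. On the circle $z=we^{i\theta}$
we have $t(z)=\frac{1}{2}(1+\cos n\theta)\in[0,1]$, and thus
\[
|F(z)|=|L(z)|e^{t(z)\mathrm{Re}\,g(z)}\leq|L(z)|\max\left(1,e^{\mathrm{Re}\,g(z)}\right)=\max\left(|L(z)|,|L(-z)|\right).
\]
The maximum modulus principle now gives
\[
\frac{1}{4}|\gamma|R^{n}=\log|F(0)|\leq\log\max_{|z|=R}|L(z)|=o(R^{3}),
\]
which is impossible as $R\to\infty$ since $n\geq3$. Therefore $g\equiv0$
and $L$ is even.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorAsymptotic}]
The conditional expectation $C_{M}$ has the least mean square error
among all functions of $A_{1},\ldots,A_{M}$. As in \cite{Th14}, we
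compare it with the sample mean:
\[
E((C_{M}-H)^{2})\leq E\left(\left(\frac{1}{M}\sum_{m=1}^{M}(A_{m}-H)\right)^{2}\right)\leq\frac{V}{M}.
\]
For the second statement, let $S$ be the compact support of the prior.
The sensor densities are positive, so by Bayes' formula the posterior
also has support $S$. It can then only be symmetric about $h_{0}=\frac{1}{2}(\min S+\max S)$,
and Theorem \ref{ThmMain} gives $C_{M}=h_{0}$ almost surely. Consequently
$E((h_{0}-H)^{2})\leq V/M$ for all $M$, and $H=h_{0}$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ThmCounter}]
For each $h\in I$, the density $\mathbf{d}_{A|H}(a,h)=12P(H=h|A=a)/P(H=h)$
is a polynomial in $a$ that is positive on $J$. With $s=e^{-2\pi iz}$,
\[
E(e^{-2\pi izH}|A=a)=(1-a+as)^{2}(a+(1-a)s).
\]
This vanishes exactly when $s=-\frac{1-a}{a}$ or $s=-\frac{a}{1-a}$.
These two numbers are reciprocals, and replacing $z$ by $-z$ replaces
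$s$ by $1/s$, so the zero set is symmetric.\\

The posterior mean is $f(a)=1+a$. A Bernoulli variable with success
probability $p$ has third central moment $p(1-p)(1-2p)$, and third
central moments add over independent summands. Hence
\[
E((H-f(a))^{3}|A=a)=a(1-a)(1-2a)>0,\qquad a\in J,
\]
and it follows that
\[
\frac{d}{d\epsilon}E((f(A)+\epsilon-H)^{4})\bigg|_{\epsilon=0}=-4E(A(1-A)(1-2A))<0.
\]
For small $\epsilon>0$, the deterministic rule $f+\epsilon$ takes
values in $K$ and has a strictly smaller Bayes risk than $f$.
\end{proof}

\end{document}
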